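# How Much Can Inaccurate Concept Embeddings Cost? Sharp Lower Bounds for Information Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Interpretable-by-design models rely on concept embeddings that are only approximately correct. Liang, Michielssen and Fattahi (2025) motivate refining these embeddings by showing that a column-wise error $\epsilon$ can cost the $k$-query algorithm IP-OMP a loss of order $k\epsilon^2$. We determine how far this lower bound can be improved in their generative model. For every asymmetric coefficient law, the worst-case loss on a typical input is $\Theta(k\epsilon^2)$ for $\epsilon\ll 1/k$ and $\Theta(k^2\epsilon^2)$ for $1/k\ll\epsilon\ll1/\sqrt k$. With $n\ge k^2$ concepts, it is unbounded for $\epsilon\gg1/\sqrt k$. For a suitable law, an error of order $1/\sqrt k$ makes 99% of the reported concepts wrong. For random signs the answer changes to $\Theta(k^2\min\{\epsilon^2,1/n\})$ over nearly the whole range $k\ll n\ll k^2$. In contrast, top-$k$ selection always has expected loss $O(k\epsilon^2)$.

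## 1. Introduction

Information pursuit explains a prediction by the short list of concepts it asked about (Geman & Jedynak, 1996). Its efficient variant IP-OMP selects these concepts from their embeddings (Chattopadhyay et al., 2023). The embeddings usually come from a pretrained encoder, so it matters how their errors affect the prediction and the explanation.

Liang et al. (2025) study this question for orthonormal true concepts. Their Theorem 2.6 moves each embedding by at most $\epsilon$ and obtains a loss of $\Omega(k\epsilon^2)$, which they interpret as degradation proportional to the error. They then propose Constrained Concept Refinement (CCR) and prove that it removes errors up to order $1/\sqrt k$. At that scale, however, their lower bound is a constant, while the target has variance of order $k$.

We show that much more can be lost. Our perturbations are fixed before the input is drawn, and they act on most inputs. Our contributions are the following.

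- **The optimal lower bound.** For every asymmetric coefficient law, the bound improves by a factor of $k$ when $1/k\ll\epsilon\ll 1/\sqrt k$ (Theorem 3.2). No further improvement is possible in this range (Theorem 3.1).
- **Collapse at error $1/\sqrt k$.** Past this scale, the loss can be arbitrarily large (Theorem 3.3) and almost the whole explanation can be false (Theorem 3.4).
- **A different law for random signs.** IP-OMP can amplify errors even for $\pm1$ coefficients, but the damage saturates at $k^2/n$. We prove matching bounds (Theorems 3.5 and 3.6).

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|D\|_{1,2}$ for the largest column norm. Subscripts that are sets denote restrictions, and $D_T$ consists of the columns in $T$. Throughout, $k\ge3$, $n\ge2k$, and $\eta\in(0,1/2)$ is a failure probability. The positive constants $c,C$ depend only on $\eta$ and the coefficient law.

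## 2. Revisiting the Case for Refinement

We use the model of Liang et al. (2025, Assumption 3.2).

**Assumption 2.1 (Generative model).** The matrix $D^*\in\mathbb R^{d\times n}$ has orthonormal columns $d_i^*$. The input is $x=D^*\beta$, where the support $S$ of $\beta$ is a uniform $k$-subset of $[n]$. The nonzero entries are i.i.d. from a law $\mu$ with mean zero, variance $\sigma^2$, and magnitudes in $[\gamma,\Gamma]$, where $\gamma>0$. For an independent $z\sim\mathcal N(0,I)$, the target is $y=\langle x,z\rangle$ and query $i$ returns $q_i=\langle d_i^*,z\rangle$.

We call $\mu$ *asymmetric* if it is not invariant under negation.

The learner holds $D=D^*+\Delta$, with columns $d_i=d_i^*+\delta_i$ and $\|\Delta\|_{1,2}\le\epsilon$.

**Definition 2.2 (IP-OMP).** Start with $T=\emptyset$. Let $\Pi$ project onto the span of $D_T$, and let $r=x-\Pi x$. At each of $k$ steps, add an index $i\notin T$ that maximizes the *score*
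$$g(i)=\frac{|\langle d_i,r\rangle|}{\|d_i-\Pi d_i\|},$$
where $0/0=0$. Ties may be broken arbitrarily. The prediction is $f_D=\sum_i b_iq_i$, where $b_T=D_T^{+}x$ and $b$ vanishes off $T$.

This prediction is the maximum likelihood estimate computed as if $D$ were correct. For orthonormal $D$, it is the formula used by Liang et al. Its loss satisfies
$$\mathcal L(f_D):=\mathbb E_z(y-f_D)^2=\|b-\beta\|^2\ge\gamma^2\,\mathrm{err},\qquad \mathrm{err}:=|T\setminus S|=|S\setminus T|. \tag{1}$$
Here $\mathrm{err}$ counts the false concepts in the explanation. The queries are independent, so the lower bound in (1) holds for *any* predictor that uses only $x$ and the selected answers.

CCR replaces IP-OMP by a surrogate $\tilde f_D=\sum_i\tilde b_iq_i$, where $\tilde b$ keeps the $k$ entries of $D^\top x$ of largest magnitude.

### 2.1 A Remaining Gap: Non-Orthogonal Errors

The example of Liang et al. has an orthonormal $D$ that is adapted to the support of one input. For orthonormal $D$, IP-OMP coincides with the surrogate. On random inputs, no example of that kind can do better.

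**Lemma 2.3.** *Every $D$ with $\|\Delta\|_{1,2}\le\epsilon$ satisfies $\mathbb E\,\mathcal L(\tilde f_D)\le4\sigma^2k\epsilon^2$.*

Any improvement must therefore exploit the sequential nature of IP-OMP.

## 3. Our Main Results

We address the following question:

*If the embeddings are fixed before the input is drawn, how large can the loss of IP-OMP be on a typical input?*

Let $\Lambda(\epsilon)$ be the supremum of the median loss over all $D$ with $\|\Delta\|_{1,2}\le\epsilon$. For large $k$, our results give the following answer.

| Method and law | Error | $\Lambda(\epsilon)$ |
|---|---|---|
| Top-$k$, any law | $\epsilon\le1$ | $\Theta(k\epsilon^2)$ |
| IP-OMP, any law | $\epsilon\le c/k$ | $\Theta(k\epsilon^2)$ |
| IP-OMP, asymmetric law | $C/k\le\epsilon\le c/\sqrt k$ | $\Theta(k^2\epsilon^2)$ |
| IP-OMP, asymmetric law, $n\ge k^2$ | $\epsilon\ge C/\sqrt k$ | $\infty$ |
| IP-OMP, random signs, $Ck\log^2k\le n\le k^2/\log^2k$ | $C/k\le\epsilon\le c/\sqrt k$ | $\Theta(k^2\min\{\epsilon^2,1/n\})$ |

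The lower bounds in the first two rows follow from $D=(1+\epsilon)D^*$. All proofs are in Appendix C. We begin with the limit on any improvement.

**Theorem 3.1.** *If $\epsilon\le1/(10\sqrt k)$, then every input satisfies*
$$\mathcal L(f_D)\le600\,k\epsilon^2\|x\|^2\le 600\,\Gamma^2k^2\epsilon^2.$$
*If $\epsilon\le\gamma/(17\Gamma k)$, then $T=S$ for every input, and $\mathbb E\,\mathcal L(f_D)\le2\sigma^2k\epsilon^2$.*

### 3.1 Asymmetric Coefficients

**Theorem 3.2.** *Let $\mu$ be asymmetric and $C/k\le\epsilon\le c/\sqrt k$. There is a $D$ with $\|\Delta\|_{1,2}\le\epsilon$ such that, with probability at least $1-\eta$,*
$$\mathcal L(f_D)\ge\gamma^2\,\mathrm{err}\ge c\,k^2\epsilon^2.$$

The coefficients have mean zero, so their total is only $O(\sqrt k)$. But IP-OMP selects large coefficients first, and under an asymmetric law a partial sum in that order reaches $\Omega(k)$. A shared embedding error then adds up coherently partway through the run. The algorithm spends queries on cancelling it and cannot take them back.

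**Theorem 3.3.** *Let $\mu$ be asymmetric and $C\max\{1/\sqrt k,\sqrt{k/n}\}\le\epsilon\le1$. For every $B>0$, there is a $D$ with $\|\Delta\|_{1,2}\le\epsilon$ such that $\mathcal L(f_D)\ge B$ with probability at least $1-\eta$.*

A nearly dependent set of $O(1/\epsilon^2)$ embeddings is easy to construct. The difficulty is to make IP-OMP select all of them, although none occurs in the input.

**Theorem 3.4.** *Fix $0<\alpha\le1/20$. Let $\mu$ give probability $\alpha^2$ to $1$ and the rest to $-\alpha^2/(1-\alpha^2)$. For $n\ge2k/\alpha^3$, there is a $D$ with $\|\Delta\|_{1,2}\le1/\sqrt{\alpha k}$ such that, with probability tending to one as $k\to\infty$:*

- ***(IP-OMP)*** *at most $9\alpha k$ of the $k$ selected concepts belong to $S$;*
- ***(Top-$k$)*** *the surrogate selects exactly $S$.*

### 3.2 Random Signs

Now let $\mu$ be uniform on $\{-1,1\}$. Sorting by magnitude creates no bias, but a perturbation can make IP-OMP sort by sign.

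**Theorem 3.5.** *Suppose $k^2\min\{\epsilon^2,1/n\}\ge C$. There is a $D$ with $\|\Delta\|_{1,2}\le\epsilon$ such that, with probability at least $1-\eta$,*
$$\mathcal L(f_D)\ge\mathrm{err}\ge c\,k^2\min\{\epsilon^2,1/n\}.$$

**Theorem 3.6.** *Let $Q=k^2/n+k\epsilon^2\log^2k$, and suppose $\epsilon^2(Q+\log n)\log^2k\le c$. For every $D$ with $\|\Delta\|_{1,2}\le\epsilon$, with probability at least $1-\eta$:*

- ***(Interpretability)*** $\mathrm{err}\le CQ$;
- ***(Accuracy)*** $\mathcal L(f_D)\le C(1+k\epsilon^2)Q$.

For polynomially large $n\ge k^2$, random signs thus give loss $o(k)$ whenever $\epsilon=o(k^{-1/4}/\log k)$. Every asymmetric law already permits unbounded loss at $\epsilon=Ck^{-1/2}$. Theorem 3.6 needs no restricted isometry property, and sets of $k$ columns of $D$ may be linearly dependent.

## Impact Statement

A small error in each embedding does not certify a greedy explanation. Our examples are adversarial, and we do not claim that pretrained encoders produce them.

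## References

- Bourgain, J. and Tzafriri, L. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.*, 1987.
- Chattopadhyay, A., Pilgrim, R., and Vidal, R. Information maximization perspective of orthogonal matching pursuit with applications to explainable AI. *NeurIPS*, 2023.
- Ding, J., Chen, L., and Gu, Y. Perturbation analysis of orthogonal matching pursuit. arXiv:1106.3373, 2011.
- Geman, D. and Jedynak, B. An active testing model for tracking roads in satellite images. *IEEE TPAMI*, 1996.
- Herzet, C., Soussen, C., Idier, J., and Gribonval, R. Coherence-based partial exact recovery condition for OMP/OLS. arXiv:1211.7283, 2012.
- Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.
- Liang, G., Michielssen, S., and Fattahi, S. Enhancing performance of explainable AI models with constrained concept refinement. *ICML*, 2025. arXiv:2502.06775.
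- Livshitz, E. and Temlyakov, V. Sparse approximation and recovery by greedy algorithms. arXiv:1303.3595, 2013.
- Mo, Q. and Shen, Y. A remark on the restricted isometry property in orthogonal matching pursuit. *IEEE Trans. Inf. Theory*, 2012.
- Pali, M.-C., Ruetz, S., and Schnass, K. Average performance of OMP and thresholding under dictionary mismatch. *IEEE Signal Process. Lett.*, 2022.
- Schnass, K. Average performance of orthogonal matching pursuit (OMP) for sparse approximation. arXiv:1809.06684, 2018.

## A. Related Literature

**Dictionary mismatch.** The selection rule of IP-OMP is also known as orthogonal least squares, a close relative of orthogonal matching pursuit (OMP). Ding et al. (2011) give deterministic perturbation guarantees for OMP. Apart from Liang et al., the closest work is Pali et al. (2022), whose average-case analysis and experiments show that thresholding is a viable alternative to OMP under mismatch. To our knowledge, matching lower bounds on random inputs and the role of asymmetry are new.

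**Counterexamples for greedy selection.** Making a wrong atom correlate slightly with every correct one is a standard device (Mo & Shen, 2012; Herzet et al., 2012), and our decoys build on it. Those examples choose the input and force one mistake. Ours force many mistakes on most random inputs.

**Theoretical guarantees.** Schnass (2018) proves average-case recovery by OMP for decaying coefficients, and explains why equal magnitudes obstruct a union bound over intermediate supports. Theorem 3.6 treats equal magnitudes. Its plan of summing the progress of each step follows Livshitz and Temlyakov (2013), who assume restricted isometry. We replace that assumption by a uniform probabilistic estimate, which uses decoupling by a random partition (Bourgain & Tzafriri, 1987).

## B. Further Discussion

**Consequences for CCR.** At the radius $\gamma/(8\Gamma\sqrt k)$ of the convergence theorems of Liang et al., unrefined IP-OMP can lose a constant fraction of the target variance. This strengthens their case against using inaccurate embeddings directly. However, Lemma 2.3 shows that passing to the surrogate already recovers a factor of $k$, before any refinement.

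**Unit-norm embeddings.** Normalizing the columns of $D$ leaves $T$ unchanged and at most doubles $\epsilon$. Up to this factor, Theorems 3.2–3.5 therefore hold for unit-norm embeddings.

**What remains open.** We do not determine the rate for symmetric laws other than random signs. Nor do we locate the onset of unbounded loss for random signs, or for asymmetric laws when $n\ll k^2$.

## C. Proof of Theorems

Rotate coordinates so that $d_i^*=e_i$, and regard $\mathbb R^n$ as a subspace of $\mathbb R^d$. Then $x=\beta$. Selecting $i$ lowers $\|r\|^2$ by $g(i)^2$, and $g(i)\ge|\langle d_i,r\rangle|/\|d_i\|$. Since $n\ge2k$, Hoeffding's inequality for sampling without replacement gives, for any fixed $W\subset[n]$,
$$\mathbb P\big(|W\setminus S|<|W|/4\big)\le e^{-|W|/8}. \tag{2}$$

### C.1 Proof of Theorem 3.1

Let $J=S\cup T$ for the final $T$, and let $\rho=\epsilon\sqrt{2k}<1/7$. Since $\|\Delta_J\|_F\le\rho$, we have
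$$\sigma_{\min}(D_J)\ge1-\rho,\qquad \|D_J^\top D_J-I\|_F\le2\rho+\rho^2.$$
For $i\in J$, let $p_i$ be the norm of the projection of $d_i$ onto the span of the columns selected before $i$. If $i\notin T$, use all of $T$. Then
$$\sum_{i\in J}p_i^2\le(1-\rho)^{-2}\sum_{i\ne j\in J}\langle d_i,d_j\rangle^2\le9\rho^2.$$
As long as $i$ is unselected,
$$|\langle d_i,r\rangle-\beta_i|=|\langle\delta_i,x\rangle-\langle\Pi d_i,x\rangle|\le\nu_i:=(\epsilon+p_i)\|x\|,$$
and $\|\nu_J\|\le4\rho\|x\|$.

Pair each $j\in T\setminus S$ with a distinct $i\in S\setminus T$. When $j$ is selected,
$$\frac{|\beta_i|-\nu_i}{1+\epsilon}\le g(i)\le g(j)\le\frac{\nu_j}{1-\rho}.$$
Hence $|\beta_i|\le\nu_i+2\nu_j$, and $\|\beta_{S\setminus T}\|\le12\rho\|x\|$. The final residual satisfies $\|r\|\le\|x-D\beta_T\|\le13\rho\|x\|$. Therefore
$$(1-\rho)\|b-\beta\|\le\|r\|+\|\Delta\beta\|\le14\rho\|x\|,$$
which proves the first claim.

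If $\epsilon\le\gamma/(17\Gamma k)$, then $12\rho\|x\|<\gamma$, so $T=S$. In this case $D(b-\beta)=-\Pi\Delta\beta$, and $\mathcal L(f_D)\le2\|\Delta\beta\|^2$. Finally, $\mathbb E\beta\beta^\top=(k\sigma^2/n)I$ gives $\mathbb E\|\Delta\beta\|^2\le\sigma^2k\epsilon^2$. ∎

### C.2 Proof of Theorem 3.2

Let $X\sim\mu$. There is a $\tau>0$ with
$$m:=\big|\mathbb E[X\mathbf 1_{|X|>\tau}]\big|>0.$$
Otherwise, the signed measure $t(\mu(dt)-\mu(-dt))$ on $(0,\infty)$ would vanish and $\mu$ would be symmetric. Fix $0<\zeta\le\min\{m/16,\gamma/4\}$ so small that $\mathbb P(\tau<|X|\le\tau+4\zeta)\le m/(8\Gamma)$.

Partition $[n]$ into a set $W$ of *decoys* and its complement $V$. Call $D$ a *decoy matrix* if:

- $|W|\le mk/(8\Gamma)$, and $d_j\in\mathbb R^W$ for $j\in W$;
- $d_i=e_i+v_i$ for $i\in V$, with $v_i\in\mathbb R^W$ and $\|v_i\|\le\zeta/(\Gamma\sqrt k)$.

At any point of the run, write $A=T\cap V$ and $s=\sum_{i\in A}b_i$, where $b$ is the current least-squares coefficient vector.

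**Lemma C.1.** *With probability at least $1-Ce^{-ck}$, the following hold for every decoy matrix.*

1. *At all times, $|b_i-\beta_i|\le\zeta$ for $i\in A$, and $\big|g(i)-|\beta_i|\big|\le2\zeta$ for $i\in V\setminus A$.*
2. *There is a step, called critical, just before which $|s|\ge mk/4$ and all scores are at most $2\Gamma$.*

The proof is in Section C.7. Take $a=16\Gamma/(mk)$ and $|W|=\lfloor\epsilon^2/a^2\rfloor$. Set $d_j=e_j$ for $j\in W$, and $v_i=a\mathbf 1_W$ for $i\in V$. Then $\|\Delta\|_{1,2}\le\epsilon$, and $D$ is a decoy matrix when $\epsilon\le c/\sqrt k$.

At the critical step, an unselected decoy $j$ would have
$$g(j)\ge|r_j|=|\beta_j-as|\ge3\Gamma.$$
So all decoys have been selected. Since $|W|\ge ck^2\epsilon^2$, equations (1) and (2) finish the proof. ∎

### C.3 Proof of Theorem 3.3

**Step 1: Constructing $D$.** Keep $m$ and $\zeta$ from Section C.2. Let $a=32\Gamma/(mk)$ and $w=\lfloor c\min\{k,n/k\}\rfloor$. Choose $c$ small, and then the constant $C$ in the theorem large, so that
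$$2\le w\le \frac{mk}{8\Gamma}-1,\qquad 2a\sqrt{w+1}\le\frac{\zeta}{\Gamma\sqrt k},\qquad 16ka^2\le\frac1{8w},$$
and also $(w+1)k/n\le\eta/3$ and $\sqrt{2/w}\le\epsilon$.

Label the decoys $0,1,\dots,w$. Put $h=w^{-1/2}\sum_{j=1}^we_j$ and
$$d_j=e_j+\frac{e_0-h}{\sqrt w}\quad(1\le j\le w),\qquad d_0=e_0+\kappa h.$$
Here $0<\kappa\le\epsilon$ is small enough that $4\Gamma ka\kappa\sqrt w\le\gamma/20$. The vectors $d_1,\dots,d_w,h$ form an orthonormal basis of $\mathbb R^W$, and
$$d_0=w^{-1/2}\sum_{j=1}^wd_j+\kappa h.$$
For $i\in V$, set
$$v_i=a\Big(\sum_{j=1}^wy_jd_j+\omega_ih\Big),\qquad y_j=(-1)^j(2-j/w).$$
Choose $\omega\in[1,1+m/(16\Gamma)]^n$ so that
$$Y:=\min_{\emptyset\ne A'\subset S}\Big|\sum_{i\in A'}\omega_i\beta_i\Big|>0\quad\text{almost surely}.$$
By Fubini's theorem, almost every $\omega$ works. The resulting $D$ is a decoy matrix with $\|\Delta\|_{1,2}\le\epsilon$.

Assume that Lemma C.1 applies and $S\cap W=\emptyset$. This has probability at least $1-2\eta/3$. An unselected element of $S$ exists at every step, so the winning score is always at least $\gamma/2$.

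**Step 2: Fixing the order of the decoys.** For an unselected decoy $j$, let $u_j$ be the normalized component of $d_j$ orthogonal to the selected decoys. For any $b'$ supported on $T$, we have $\langle u_j,Db'\rangle=\sum_{i\in A}b'_i\langle u_j,v_i\rangle$ and $\|Db'\|\ge\|b'_A\|$. Consequently,
$$g(j)=\frac{|\langle u_j,r\rangle|}{\sqrt{1-\|\Pi u_j\|^2}},\qquad \|\Pi u_j\|^2\le\sum_{i\in A}\langle u_j,v_i\rangle^2. \tag{3}$$
Write $s'=\sum_{i\in A}\omega_ib_i$, and note that $|s|,|s'|\le4\Gamma k$. If the selected decoys are exactly $1,\dots,j-1$, then
$$r_W=-a\Big(s\sum_{l\ge j}y_ld_l+s'h\Big). \tag{4}$$
For $l\ge j$, equations (3) and (4) give
$$a|sy_l|\le g(l)\le a|sy_l|/\sqrt{1-4ka^2}.$$
For $l>j$, we have $|y_l|\le(1-\frac1{2w})|y_j|$. Thus $g(l)<g(j)$ or $g(l)=0$, and $l$ is not selected next.

Suppose also that $j\le w-1$. The vector $u_0$ is proportional to $w^{-1/2}\sum_{l\ge j}d_l+\kappa h$. The $y_l$ alternate in sign and decrease in magnitude, so $|\sum_{l\ge j}y_l|\le|y_j|$. Hence
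$$|\langle u_0,r\rangle|\le a|sy_j|/\sqrt2+\gamma/20,\qquad |\langle u_0,v_i\rangle|\le4a.$$
By (3),
$$g(0)\le\sqrt{16/15}\,\big(g(j)/\sqrt2+\gamma/20\big)<\max\{g(j),\gamma/2\},$$
so $0$ is not selected next either. The decoys can therefore enter only in the order $1,\dots,w-1$, followed by $0$ and $w$ in either order.

**Step 3: Selecting every decoy.** At the critical step, $a|s|\ge8\Gamma$. Since $|s-s'|\le mk/8$, we also have $a|s'|\ge4\Gamma$. If a decoy is still missing, there are three possibilities for the selected decoys.

- They are $1,\dots,j-1$ with $j\le w$. Then $g(j)\ge8\Gamma$.
- They are $1,\dots,w$. Then $u_0=h$ and $g(0)\ge4\Gamma$.
- They are $0,\dots,w-1$. Then $u_w=\pm(h-\kappa\sqrt w\,d_w)/\sqrt{1+\kappa^2w}$, and
$$g(w)\ge\frac{a|s'|-a\kappa\sqrt w\,|s|}{\sqrt{1+\kappa^2w}}\ge3\Gamma.$$

Each contradicts Lemma C.1, so all decoys are selected.

The final span is $\mathbb R^{W\cup A}$. Hence $b_A=\beta_A$ and $\sum_{j\in W}b_jd_j=-\sum_{i\in A}\beta_iv_i$. Taking the inner product with $h$ gives
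$$\kappa b_0=-a\sum_{i\in A}\omega_i\beta_i.$$
The set $A$ meets $S$, because $|s|>\zeta k$ at the critical step. Thus $\mathcal L(f_D)\ge a^2Y^2/\kappa^2$. The law of $Y$ does not depend on $\kappa$. For small enough $\kappa$, this bound is below $B$ with probability at most $\eta/3$. ∎

### C.4 Proof of Theorem 3.4

Here $\gamma=\alpha^2/(1-\alpha^2)$. Let $W=[w]$ with $w=\lfloor(1-8\alpha)k\rfloor$, and let $V=[n]\setminus W$. Set
$$y_j=\frac1{\alpha k+j},\qquad v=\sum_{j\in W}y_je_j,\qquad d_j=e_j\ \ (j\in W),\qquad d_i=e_i+v\ \ (i\in V).$$
Then $\|v\|^2\le1/(\alpha k)$. By Chebyshev's inequality, the following hold with probability tending to one:

- $|\langle v,\beta\rangle|<\gamma/2$;
- $|W\cap S|\le\alpha^3k$;
- the number of $i\in V$ with $\beta_i=1$ lies between $(1-2\alpha)\alpha^2k$ and $2\alpha^2k$.

Call the indices in the last item *large*. The first item shows that the surrogate selects $S$.

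Consider a time at which the selected part of $V$ consists of $t$ large indices. Let $U$ be the set of unselected decoys, $R=\sum_{j\in U}y_j^2$, and $h=-\langle v,r\rangle$. Orthogonality gives $b_i=1-h$ for each selected large index, so these coefficients sum to $s=t(1-h)$. We have $r_j=\beta_j-sy_j$ on $U$ and $r_j=0$ on $W\setminus U$. Therefore
$$h=sR-h_0=\frac{tR-h_0}{1+tR},\qquad h_0:=\sum_{j\in U}y_j\beta_j\in[-\gamma\alpha^2,\alpha^2].$$
Since $tR\le2\alpha$, it follows that $-\alpha^2\le h\le3\alpha$.

Each unselected $i\in V$ has score $|\beta_i-h|/\sqrt{1+\|v-\Pi v\|^2}$. So all large indices are selected before any other index of $V$.

Suppose that all large indices are selected and $U\ne\emptyset$. Then $(1-5\alpha)\alpha^2k\le s\le3\alpha^2k$. Every remaining score in $V$ is at most
$$\gamma+\max\{h,0\}\le sR+\gamma(1+\alpha^2)\le sR+\alpha^2(1+3\alpha^2).$$
Let $j=\min U$. Since $sy_j\le1/2$ and $\beta_j\in\{0,1,-\gamma\}$, we have $g(j)\ge|r_j|\ge sy_j$. Comparison with an integral gives $R\le y_j^2+y_j-1/(\alpha k+w)$. Hence
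$$g(j)-sR\ge s\Big(\frac1{(1-7\alpha)k}-\frac1{\alpha^2k^2}\Big)\ge\alpha^2(1+2\alpha)-\frac3k.$$
For large $k$, this decoy beats every remaining index of $V$.

Thus no other index of $V$ is selected until $W$ is exhausted. Since $w+2\alpha^2k<k$, all of $W$ is selected. Finally, $|T\cap S|\le k-w+\alpha^3k\le9\alpha k$. ∎

### C.5 Proof of Theorem 3.5

The hypothesis lets us assume that $k$ is large. Put
$$\nu=\tfrac14\min\{\epsilon,n^{-1/2}\},\qquad \lambda=\nu/\sqrt n,\qquad a=60/k,\qquad |W|=\lfloor\nu^2/a^2\rfloor\le k/100.$$
Let $V=[n]\setminus W$ and $v=-\lambda\mathbf 1_V+a\mathbf 1_W$. Set $d_j=e_j$ on $W$ and $d_i=e_i+v$ on $V$. Then $\|v\|\le\sqrt2\,\nu\le\epsilon$, and any $k$ columns of $D$ have least singular value at least $3/4$.

Define
$$E=\Big|\sum_{i\in V}\beta_i\Big|+\frac a\lambda|W\cap S|.$$
The first term has second moment at most $k$. The second has mean at most $k^2/(240n)\le k/480$ and variance at most $k$. So with probability $1-O(1/k)$, we have $E\le k/100$ and $V$ contains more than $k/4$ coefficients of each sign. Assume this event.

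Let $A=T\cap V$, $t=|A|$, $U=W\setminus T$, $s=\sum_Ab_i$ and $s_0=\sum_A\beta_i$. The residual equals $\beta_i-b_i+\lambda s$ on $V$, equals $\beta_j-as$ on $U$, and vanishes on $W\setminus U$. For $i\in V$, this gives $\langle d_i,r\rangle=\beta_i-b_i+h$, where
$$h=\kappa s+h_0,\qquad \kappa=2\lambda-\lambda^2|V|-a^2|U|,\qquad h_0=-\lambda\sum_V\beta_i+a\sum_U\beta_j.$$
Since $\nu^2\le\lambda/4$, we have $\kappa\in[\lambda,2\lambda]$. Also $\kappa t\le1/4$ and $|h_0|\le\lambda E$. Orthogonality gives $b_i=\beta_i+h$ on $A$, so
$$h=\frac{\kappa s_0+h_0}{1-\kappa t},\qquad s=\frac{s_0+th_0}{1-\kappa t}. \tag{5}$$

By symmetry, all unselected indices of $V$ have the same denominator in their scores. While both signs remain, an index selected from $V$ therefore has $|\beta_i|=1$ and $\beta_ih\ge0$. By (5), selecting it increases $|s_0+h_0/\kappa|$ by one.

Selecting a decoy changes $h_0/\kappa$ but not $s_0$. The total variation of $h_0$ is at most $\lambda E$, and $\kappa$ is monotone. So the total variation of $h_0/\kappa$ is at most $2E$.

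Consider the moment just before the $(\lfloor k/4\rfloor+1)$-th selection from $V$, which exists because $|W|\le k/100$. Then $|s_0|\ge\lfloor k/4\rfloor-3E\ge k/5$. Equation (5) gives $|s|\ge k/10$ and $|h|\le1$. The winning score is thus at most $8/3$, whereas an unselected decoy would have score at least $a|s|-1\ge5$. So all of $W$ has been selected, and (2) finishes the proof. ∎

### C.6 Proof of Theorem 3.6

Write $M=k^2/n$, $N=k\epsilon^2$, $\ell=\log k$ and $\theta=2k/n$. Then $Q=M+N\ell^2$ and $\sqrt{NM}\le Q/\ell$. Denote the small constant in the hypothesis by $c_0$. The constants $C$ below do not depend on $c_0$.

Dividing each $d_i$ by $1+\Delta_{ii}$ leaves the selections unchanged and at most doubles $\epsilon$. The corresponding coefficients $b'$ satisfy $\|b-\beta\|\le2\|b'-\beta\|+2\sqrt N$. The argument below applies to any least-squares coefficient vector, so we may assume $\Delta_{ii}=0$.

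Call $W\subset[n]$ *small* if $|W|\le w_0:=\lfloor(2\epsilon\ell)^{-2}\rfloor$. In that case $\|\Delta_W\|\le1/2$, and we can define
$$F^W=\Delta-\Delta_W(I+\Delta_{WW})^{-1}\Delta_{W,:},$$
where $\Delta_{W,:}$ consists of the rows in $W$. The columns of $F^W$ have norm at most $2\epsilon$, and $\|F^W\beta\|\le2\|\Delta\beta\|$. Let $\phi(t)=\max\{|t|-8\theta,0\}$.

**Lemma C.2.** *For small enough $c_0$, the following hold with probability at least $1-\eta$.*

1. $\|\Delta\beta\|^2\le CN$ *and* $\|(\Delta\beta)_S\|_1\le C\sqrt{NM}$.
2. $\max_j\|(\delta_j)_S\|_1\le C\sqrt{c_0}/\ell$.
3. $\|F^W_{SS}\|\le1/(2\ell)$ *for every small $W$.*
4. *For every small $W$, all disjoint $A,R\subset S$, and every $a\in\mathbb R^A$ with $\|a\|\le10\sqrt k$, the vector $f=F^Wa$ satisfies*
$$\|f_R\|_1\le32\theta|R|+4\theta\sum_{l\le n}\phi(f_l/2)+C\sqrt{NM}.$$

The proof is in Section C.7. We work on this event.

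**Step 1: Bounding the residual from below.** At a given time, let
$$A=T\cap S,\qquad W=T\setminus S,\qquad R=S\setminus T,\qquad a=b_A,$$
and suppose that $W$ is small. Put $\xi=r-\beta_R=\beta_A-b-\Delta b$, so that $\|\xi\|\le2\sqrt k$. The coordinates in $W$ give
$$b_W=-(I+\Delta_{WW})^{-1}\big((\Delta a)_W+\xi_W\big). \tag{6}$$
Thus $\Delta b=f+u$, where $f=F^Wa$ and $u=-\Delta_W(I+\Delta_{WW})^{-1}\xi_W$. We have $\|u\|\le\|\xi\|$. By item 2,
$$\|u_S\|_1\le\frac{C\sqrt{c_0|W|}}{\ell}\|\xi\|\le\frac{\|\xi\|^2}8+\frac{Cc_0|W|}\ell.$$
The coordinates in $A$ give
$$a+f_A=\beta_A-\xi_A-u_A. \tag{7}$$
By item 3, this implies $\|a\|\le10\sqrt k$, so item 4 applies. We bound its sum separately off $T$ and on $T$.

Off $T$, we have $f=-\xi-u$ and $4\theta\phi(f_l/2)\le f_l^2/32$. These coordinates contribute at most $\|\xi\|^2/8$.

On $T$, use $4\theta\phi(f_l/2)\le2\theta|f_l|$. Item 3 gives $\|f_A\|_1\le5k/\ell$, and $\|f_W\|_1\le2\epsilon\sqrt{w_0}\,\|a\|_1\le10k/\ell$. These coordinates contribute at most $60M/\ell$.

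Set $X=(Q+c_0|W|)/\ell$. Since $\xi_R=-f_R-u_R$, we obtain
$$|\langle\beta_R,\xi\rangle|\le32\theta|R|+\|\xi\|^2/4+CX.$$
Expanding $r=\beta_R+\xi$ now yields
$$\|r\|^2\ge(1-64\theta)|R|+\|\xi\|^2/2-CX. \tag{8}$$

**Step 2: Establishing progress.** The residual is orthogonal to the selected columns, and $\langle x,r\rangle=\|r\|^2$. By item 1 and (8),
$$\sum_{i\in R}\beta_i\langle d_i,r\rangle=\|r\|^2+\langle\Delta\beta,\beta_R\rangle+\langle\Delta\beta,\xi\rangle\ge(1-64\theta)|R|-CX.$$
Since $\|d_i\|^2\le1+\epsilon^2$, the next step lowers $\|r\|^2$ by at least
$$1-\epsilon^2-128\theta-CX/|R|.$$

After $t$ steps, $|R|=k-t+|W|\ge k-t$. Suppose that $W$ is small at time $t$, and hence at all earlier times. Summing the decreases and using $\sum_{j\le k}1/j\le2\ell$ gives
$$\|r\|^2\le k-t+C(Q+c_0|W|).$$
Comparing with (8), we get $|W|+\|\xi\|^2/2\le C(Q+c_0|W|)$. For small enough $c_0$, it follows that
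$$|W|+\|\xi\|^2\le CQ\le w_0-1. \tag{9}$$
The last inequality uses $w_0\ge(Q+\log n)/(4c_0)-1$. Each step adds at most one index to $W$. By induction, $W$ stays small and (9) holds at $t=k$. This proves $\mathrm{err}\le CQ$.

**Step 3: Bounding the loss.** At the end, $|R|=|W|$. Substitute $f=F^W(a-\beta)+F^W\beta$ into (7) and use item 3:
$$\|a-\beta\|\le\sqrt{|R|}+\tfrac12\|a-\beta\|+2\|\Delta\beta\|+2\|\xi\|.$$
Hence $\|a-\beta\|^2\le CQ$. By (6),
$$\|b_W\|\le2\big(\|\Delta\beta\|+\sqrt N\,\|a-\beta\|+\|\xi\|\big).$$
Therefore $\mathcal L(f_D)=\|a-\beta\|^2+\|b_W\|^2\le C(1+N)Q$. ∎

### C.7 Proof of Lemmas

#### Proof of Lemma 2.3

The vector $\tilde b$ is a closest $k$-sparse vector to $D^\top x=\beta+\Delta^\top x$. Hence $\|\tilde b-\beta\|\le2\|\Delta^\top x\|$. Moreover, $\mathbb E\|\Delta^\top x\|^2\le(k\sigma^2/n)\|\Delta\|_F^2\le\sigma^2k\epsilon^2$. ∎

#### Proof of Lemma C.1

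Since $\|r\|\le\Gamma\sqrt k$, we have $|\langle v_i,r\rangle|\le\zeta$. For $i\in V$, only $d_i$ has a component along $e_i$. Thus
$$\langle d_i,r\rangle=\beta_i-b_i+\langle v_i,r\rangle.$$
For $i\in A$, the left side vanishes. For $i\in V\setminus A$, we have $b_i=0$ and $1\le\|d_i-\Pi d_i\|\le1+\|v_i\|$. This proves item 1.

As $\mu$ has mean zero, $\mathbb P(|X|\le\tau)\ge m/\Gamma$. By Hoeffding's inequality, with probability at least $1-Ce^{-ck}$:

- $\big|\sum_{|\beta_i|>\tau}\beta_i\big|\ge3mk/4$;
- at most $mk/(4\Gamma)$ indices have $\tau<|\beta_i|\le\tau+4\zeta$;
- at least $mk/(2\Gamma)$ indices of $S$ have $|\beta_i|\le\tau$.

By the last property, $W\cup\{i:|\beta_i|>\tau\}$ has fewer than $k$ elements. So there is a first step that selects some $i\in V$ with $|\beta_i|\le\tau$. Call it critical.

Its winning score is at most $\tau+2\zeta\le2\Gamma$. Just before it, $A$ contains every $i\in V$ with $|\beta_i|>\tau+4\zeta$, and none with $|\beta_i|\le\tau$. Therefore
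$$|s|\ge\frac{3mk}4-\frac{mk}4-\Gamma|W|-\zeta k\ge\frac{mk}4.\qquad∎$$

#### Proof of Lemma C.2

We bound the failure probability of each item by $\eta/4$.

Let $S'$ contain each $l\in[n]$ independently with probability $\theta$, and let $\chi_l$ be the indicators. We have $\mathbb P(|S'|\ge k)\ge1/2$. On that event, a uniform $k$-subset of $S'$ is distributed as $S$. Hence every nonnegative increasing set function $Z$ satisfies
$$\mathbb EZ(S)\le2\,\mathbb EZ(S'). \tag{10}$$

**Item 1.** We have $\mathbb E\|\Delta\beta\|^2\le N$. Since $\Delta_{ii}=0$, we also have $\mathbb E\|(\Delta\beta)_S\|^2\le\epsilon^2M$. Apply the Markov and Cauchy–Schwarz inequalities.

**Item 2.** The sum $\sum_l\chi_l|\Delta_{lj}|$ has mean at most $2\epsilon\sqrt M$. It exceeds its mean by $t$ with probability at most $e^{-2t^2/\epsilon^2}$. A union bound and (10) give
$$\max_j\|(\delta_j)_S\|_1\le C\epsilon\big(\sqrt M+\sqrt{\log n}\big)\le C\sqrt{c_0}/\ell.$$

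**A bound uniform in $W$.** Let $H$ be the $n\times n$ matrix with entries $\Delta_{ji}^2$, and put $K=2\sum_{p\ge0}(2w_0H)^p$. The column sums of $H$ are at most $\epsilon^2$, so those of $K$ are at most $4$. The Neumann series gives
$$F^We_i=\delta_i+\sum_{p\ge1}(-1)^p\sum_{j_1,\dots,j_p\in W}\delta_{j_p}\Delta_{j_pj_{p-1}}\cdots\Delta_{j_1i}.$$
For $\psi\in\mathbb R^d$, let $t_p$ be the inner product of $\psi$ with the $p$-th term. By Cauchy–Schwarz, $t_p^2\le w_0^p\sum_j(H^p)_{ji}\langle\psi,\delta_j\rangle^2$. Since $(\sum_pt_p)^2\le2\sum_p2^pt_p^2$, we conclude that
$$\max_{W\text{ small}}\langle\psi,F^We_i\rangle^2\le\sum_jK_{ji}\langle\psi,\delta_j\rangle^2. \tag{11}$$

**Item 3.** Taking $\psi=e_l$ in (11) gives
$$\mathbb E\sum_{l\ne i\in S}\max_W(F^W_{li})^2\le(k/n)^2\cdot4n\epsilon^2=4\epsilon^2M.$$
The diagonal entries have magnitude at most $2\epsilon$. By Markov's inequality, $\max_W\|F^W_{SS}\|\le C\epsilon(1+\sqrt M)\le1/(2\ell)$ with the required probability.

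**Item 4.** Let $Z(S)$ be the supremum of
$$\|f_R\|_1-32\theta|R|-4\theta\sum_{l\le n}\phi(f_l/2)$$
over all admissible $W,A,R,a$. This function is nonnegative and increasing. By (10) and Markov's inequality, it suffices to show that $\mathbb EZ(S')\le C\sqrt{NM}$.

Let $I$ be an independent uniform subset of $[n]$, and put $f^I=F^Wa_{I^c}$. Define
$$Z_I=\sup_{W,\,a'}\sum_{l\in I}(\chi_l-\theta)\,\phi\big((F^Wa')_l\big),$$
where $W$ is small and $a'$ is supported on $S'\setminus I$ with $\|a'\|\le10\sqrt k$. Because $A$ and $R$ are disjoint, $f_l=4\,\mathbb E_I[\mathbf 1_{l\in I}f^I_l]$ for $l\in R$. Using $|t|\le8\theta+\phi(t)$, we get
$$\|f_R\|_1\le32\theta|R|+4\theta\,\mathbb E_I\sum_{l\le n}\phi(f^I_l)+4\,\mathbb E_IZ_I.$$
The function $\phi$ is 1-Lipschitz, and $\mathbb E_I\|f^I-f/2\|^2\le\epsilon^2\|a\|^2\le100N$. Hence
$$Z(S')\le40\theta\sqrt{nN}+4\,\mathbb E_IZ_I=80\sqrt{NM}+4\,\mathbb E_IZ_I.$$

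It remains to bound $\mathbb EZ_I$. Condition on $I$ and $S'\setminus I$, so that the class in the supremum is fixed and the $\chi_l$ with $l\in I$ remain independent. We use the contraction inequality (Ledoux & Talagrand, 1991, Chapter 4): for independent uniform signs $s_l$, a bounded set of vectors $t$, and a 1-Lipschitz $\phi$,
$$\mathbb E\sup_t\sum_ls_l\phi(t_l)\le\mathbb E\sup_t\sum_ls_lt_l.$$
Put $\psi=\sum_{l\in I}s_l\chi_le_l$, so that $\mathbb E\langle\psi,\delta_j\rangle^2\le\theta\epsilon^2$. Symmetrization, contraction and (11) bound the conditional mean of $Z_I$ by
$$2\,\mathbb E\sup_{W,a'}\langle\psi,F^Wa'\rangle\le20\sqrt k\,\Big(\sum_{i\in S'\setminus I}\sum_jK_{ji}\,\theta\epsilon^2\Big)^{1/2}\le40\epsilon\sqrt{k\theta\,|S'\setminus I|}.$$
Since $\mathbb E|S'|=\theta n$, averaging gives $\mathbb EZ_I\le40\epsilon\theta\sqrt{kn}=80\sqrt{NM}$. ∎
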